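\documentclass[aps,pre,onecolumn,11pt]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\sq}[1]{\underline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Input recovery from few observables in quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir computer represents its inputs faithfully when its filter is injective. The known criteria for this property assume that the whole density matrix is observed at every time step. We prove that a number of observables with no explicit dependence on the dimension is enough. If a reservoir with $n$ input features and contraction rate $r$ has a stably invertible filter with condition number $K$, then $m=O(n+n\log K/\log(1/r))$ random observables determine all input sequences with high probability, through a Lipschitz inverse with fading memory. The worst-case probability that injectivity fails is exactly $r^{(1+o(1))m^2/(2n)}$, and the logarithmic dependence on $K$ cannot be avoided by any choice of observables. We also characterize stable invertibility, which corrects an earlier rank criterion, and find the sharp reset rate that guarantees it in contracted-encoding channels with Hamiltonian encodings.
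\end{abstract}

\maketitle

\section{Introduction}

In quantum reservoir computing (QRC), a time series drives a fixed open quantum system, and a linear readout is trained on the expectation values of some observables \cite{FN,CNY}. In finite dimensions these models are state-affine systems (SAS) \cite{GO,MO23}, and their echo state and fading memory properties amount to a contraction condition \cite{MO23}. Contraction does not prevent the reservoir from losing its input altogether. This has motivated the study of input-dependent fixed points \cite{MO23}, of coherence influx \cite{KTN}, and of input separability in monitored reservoirs \cite{MMGZ}.

Mart\'inez-Pe\~na and Ortega \cite{MO} proposed to require that the reservoir filter be injective, so that different input sequences always produce different state sequences. Their main criterion, Proposition 5 in Ref.~\cite{MO}, asks that the differential of the state map with respect to the input have full rank at all reachable states. They also gave local versions around inputs with constant outputs. These results concern the sequence of full density matrices. On $N_q$ qubits this means $4^{N_q}-1$ expectation values per time step, far more than a readout normally receives.

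In this paper we prove injectivity for the filter that is actually measured. Consider a reservoir with $n$ input features that forgets at rate $r<1$, and suppose that one update from any reachable state separates two inputs by at least $\alpha$ times their distance. We show that the existence of such an $\alpha>0$ is equivalent to the stable invertibility of the state filter. The rank condition gives the same property for nearby inputs, although, contrary to the statement in Ref.~\cite{MO}, it does not imply global injectivity. Our main result, Theorem \ref{th:main}, says that
\begin{equation}\label{eq:count}
m\geq 400\,n\left(1+\frac{5+\log K}{\log(1/r)}\right),\qquad K=\frac{L}{\alpha(1-r)},
\end{equation}
Gaussian random observables make the measured filter stably invertible with high probability, simultaneously on all input sequences. Here $L$ is a regularity constant, and the dimension does not appear. The failure probability decays as $r^{(1+o(1))m^2/(2n)}$ in the worst case, and we prove that the constant $1/2$ is exact. As $\alpha\to0$, the worst-case number of observables needed, random or not, is $n\log(1/\alpha)/\log(1/r)$ up to a factor between one and two.

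Several lines of work are related. Random Hermitian observables were proposed for QRC and tested numerically in Ref.~\cite{TFHS}, and Ref.~\cite{CGGOT} uses random projections to approximate large SAS by small ones. The reservoir embedding theorems of Refs.~\cite{GHO,Hart} treat inputs generated by a finite-dimensional dynamical system, whereas our inputs are arbitrary. For finite input alphabets, left invertibility of contractive systems has been studied through attractors of iterated function systems \cite{DPB}. Generic projections are injective on a compact set when $m$ exceeds twice its box dimension \cite{SYC}, but the dimension of the reachable set is not bounded in terms of $n$, $r$, and $K$. The closest technique is the embedding of normalized secants by random matrices \cite{Gordon,PDG}, from which we borrow the chaining argument. Those theorems give failure probabilities of the form $e^{-cm}$. The quadratic exponent obtained here comes from fading memory, and its exact constant comes from using the outputs at several times together.

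Section \ref{sec:def} fixes the framework and collects elementary estimates. The results are in Sec.~\ref{sec:results}: Proposition \ref{prop:crit} characterizes injectivity and stable invertibility of the state filter; Theorem \ref{th:main} treats measured filters; Theorem \ref{th:lower} and Corollary \ref{cor:sharp} establish optimality; and Theorem \ref{th:reset} verifies the hypothesis for a family of contracted-encoding channels without computing their reachable states. Section \ref{sec:disc} discusses the scope of these results.

\section{Notation, definitions, and preliminary estimates}\label{sec:def}

\subsection{SAS representation}

We give $\R^n$ an arbitrary norm $|\cdot|$. The input space $D_n\subset\R^n$ is compact and convex, has nonempty interior, and, after rescaling the norm, has diameter at most one. The symbol $\|\cdot\|$ denotes Euclidean norms of states and outputs, as well as induced operator norms. Logarithms are natural.

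A QRC system on a Hilbert space of dimension $d$ is a recursion $\rho_t=T(\rho_{t-1},z_t)$ in which each $T(\cdot,z)$ is a quantum channel. Let $N=d^2-1$ and let $B_1,\dots,B_N$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian operators. The Bloch vector $x=(\tr(B_i\rho))_i\in\R^N$ then follows a SAS
\begin{equation}
x_t=F(x_{t-1},z_t),\qquad F(x,z)=F_x(z)=p(z)x+q(z).
\end{equation}
The Euclidean distance between Bloch vectors is the Hilbert--Schmidt distance between density matrices. Our upper bounds hold for all SAS of the following type, quantum or not.

\begin{definition}\label{def:reg}
Let $0<r<1$ and $L\geq1$. A continuously differentiable SAS is $(r,L)$-regular if
\begin{gather}
\|p(z_1)\cdots p(z_j)\|\leq Lr^j,\label{eq:R1}\\
\|\mathcal Dp(z)\|\leq L,\qquad \|\mathcal DF_x(z)\|\leq L,\qquad \|\mathcal DF_x(z)-\mathcal DF_x(z')\|\leq L|z-z'|,\label{eq:R2}
\end{gather}
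for all $j\geq1$, all inputs in $D_n$, and all $x$ in the reachable set $V_R$ defined below.
\end{definition}

By equivalence of norms, a twice continuously differentiable SAS is regular for some $r$ and $L$ whenever the matrices $p(z)$ are uniformly contractive in some operator norm. This is the contraction condition used in Refs.~\cite{MO23,MO}. Throughout the paper,
\[
\lambda:=\log(1/r),\qquad \mu:=r^{1/3}.
\]

\subsection{Filters and measured filters}

Sequences are underlined and indexed by $\Zm=\{\dots,-1,0\}$. By \eqref{eq:R1}, each $\sq z\in(D_n)^{\Zm}$ has a unique bounded state sequence, given by the \emph{filter}
\begin{equation}
U_F(\sq z)_t=\sum_{j\geq0}p(z_t)\cdots p(z_{t-j+1})\,q(z_{t-j}).
\end{equation}
The series converges uniformly, so the \emph{reachable set} $V_R:=\{U_F(\sq z)_0\mid \sq z\in(D_n)^{\Zm}\}$ is compact. For an $m\times N$ matrix $G$, the \emph{measured filter} is
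\begin{equation}
U_F^G(\sq z)_t:=G\,U_F(\sq z)_t\in\R^m .
\end{equation}
In QRC its components are the expectation values of the observables $O_a=\sum_iG_{ai}B_i$. Every family of $m$ observables has this form up to multiples of the identity. We call $G$ \emph{Gaussian} if its entries are independent centered normal variables of variance $1/m$.

For $0<\theta\leq1$ we use the weighted norms $\|\sq w\|_\theta:=\sup_{j\geq0}\theta^j\|w_{-j}\|$, with $|\cdot|$ in place of $\|\cdot\|$ for input sequences. We write $\|\cdot\|_\infty$ when $\theta=1$.

\subsection{Input separation}

\begin{definition}
The separation of $F$ at scale $s\in(0,1]$ is
\[
\sep(s):=\inf\left\{\frac{\|F_x(z)-F_x(z')\|}{|z-z'|}\ \Big|\ x\in V_R,\ z,z'\in D_n,\ 0<|z-z'|\leq s\right\}.
\]
The rank condition holds if $\mathcal DF_x(z)$ has rank $n$ for all $x\in V_R$ and $z\in D_n$.
\end{definition}

Put $B(x,z,z'):=\int_0^1\mathcal DF_x(z'+\tau(z-z'))\,d\tau$, so that $F_x(z)-F_x(z')=B(x,z,z')(z-z')$. For reachable states, \eqref{eq:R2} gives $\|B\|\leq L$ and
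\begin{equation}\label{eq:B}
\|B(x,z,z')-B(\tilde x,\tilde z,\tilde z')\|\leq L\big(\|x-\tilde x\|+\max\{|z-\tilde z|,|z'-\tilde z'|\}\big).
\end{equation}
If $\sq x=U_F(\sq z)$, the difference $\sq\Delta=U_F(\sq z)-U_F(\sq z')$ satisfies
\begin{equation}\label{eq:diff}
\Delta_t=p(z_t')\Delta_{t-1}+B(x_{t-1},z_t,z_t')(z_t-z_t'),
\end{equation}
and therefore
\begin{equation}\label{eq:low}
\sep(s)\,|z_t-z_t'|\leq\|\Delta_t\|+L\|\Delta_{t-1}\|\qquad\text{if }|z_t-z_t'|\leq s.
\end{equation}
Finally, let $r<\theta\leq1$, and suppose that $w_t=p(z_t')w_{t-1}+f_t$ with $\|\sq w\|_\theta<\infty$. Iterating and using \eqref{eq:R1} gives the first of the following bounds, and applying it to \eqref{eq:diff} gives the second:
\begin{equation}\label{eq:voc}
\|\sq w\|_\theta\leq\frac{L\,\|\sq f\|_\theta}{1-r/\theta},\qquad\qquad
\|U_F(\sq z)-U_F(\sq z')\|_\theta\leq\frac{L^2\,\|\sq z-\sq z'\|_\theta}{1-r/\theta}.
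\end{equation}

\section{Results}\label{sec:results}

\subsection{Injective filters}

We first identify the hypothesis under which inputs can be recovered from the full state. The sufficiency in part (i) below is Lemma 4 of Ref.~\cite{MO}, together with the comment on reachable states that follows it.

\begin{proposition}\label{prop:crit}
Let $F$ be $(r,L)$-regular and let $r<\theta\leq1$.
\begin{enumerate}[(i)]
\item $U_F$ is injective if and only if $F_x$ is injective for every $x\in V_R$.
\item The rank condition holds if and only if $\sep(s)>0$ for some $s$.
\item The following are equivalent: $\sep(1)>0$; $U_F$ is injective and the rank condition holds; $U_F$ has an inverse on its image that is Lipschitz for the norms $\|\cdot\|_\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $U_F(\sq z)=U_F(\sq z')=\sq x$, then $F_{x_{t-1}}(z_t)=F_{x_{t-1}}(z_t')$ for all $t$, which proves sufficiency. For necessity, take a history that reaches $x$ and append either $z$ or $z'$ to it. The two state sequences agree for $t<0$ and end in $F_x(z)$ and $F_x(z')$.

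(ii) By compactness, the rank condition gives $c>0$ with $\|\mathcal DF_x(z)v\|\geq c|v|$ on $V_R\times D_n$. Then $\sep(s)\geq c-Ls$ by \eqref{eq:R2}. Conversely, $\|\mathcal DF_x(z)v\|\geq\sep(s)|v|$ in the interior of $D_n$, and hence on $D_n$ by continuity.

(iii) The first statement implies the second by (i) and (ii). Given the second, the quotient that defines $\sep(1)$ has a positive lower bound for $|z-z'|\leq s$ by (ii), and for $|z-z'|\geq s$ by (i) and compactness. The first statement implies the third by \eqref{eq:low}. The converse follows by applying the Lipschitz bound to the pair of sequences constructed in (i).
\end{proof}

\begin{example}\label{ex:qubit}
The rank condition alone does not give global injectivity. Take $D_1=[0,1]$ and the qubit reservoir of Example 24 in Ref.~\cite{MO},
\begin{equation}\label{eq:qubit}
F(x,z)=(1-\epsilon)R_{gz}x+\epsilon x^\circ,\qquad 0<\epsilon<1,\quad g>0,
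\end{equation}
where $R_\phi$ is the rotation by $\phi$ about the $y$ axis and $x^\circ$ is the Bloch vector of $\ket0$. Reachable states are orthogonal to the rotation axis and satisfy $\|x\|\leq\|x^\circ\|$. By \eqref{eq:qubit}, they also satisfy $\|x\|\geq(2\epsilon-1)\|x^\circ\|$. Since $\|\mathcal DF_x(z)\|=(1-\epsilon)g\|x\|$, the rank condition holds when $\epsilon>1/2$. For $g=2\pi$, however, $F_x(0)=F_x(1)$. The conclusion of Proposition 5 in Ref.~\cite{MO} must therefore be read locally.
\end{example}

\subsection{Injective measured filters}

We now parametrize the normalized differences of state sequences. Let $\Omega$ be the set of triples $\omega=(\sq z,\sq z',\sq v)$ with $\sq z,\sq z'\in(D_n)^{\Zm}$, $\sq v\in(\R^n)^{\Zm}$, and $\|\sq v\|_\mu\leq1$. Let $\sq\xi(\omega)$ be the unique solution with finite $\mu$-norm of
\begin{equation}\label{eq:xi}
\xi_t=p(z_t')\xi_{t-1}+B_tv_t,\qquad B_t:=B(x_{t-1},z_t,z_t'),\qquad \sq x=U_F(\sq z).
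\end{equation}
The next lemma bounds the size of this family independently of $N$. Its first part is the classical count for geometrically weighted sequences \cite{KT}.

\begin{lemma}\label{lm:cover}
\begin{enumerate}[(i)]
\item Let $E$ lie in a ball of radius one in a normed space of dimension $\nu$, and let $0<\theta<1$ and $0<\delta\leq1$. Then $E^{\Zm}$ can be partitioned into at most
\[
\exp\left(\frac{\nu\log^2(6/(\theta\delta))}{2\log(1/\theta)}\right)
\]
sets of diameter at most $\delta$ for $\|\cdot\|_\theta$.
\item Let $F$ be $(r,L)$-regular and $u\geq8\big(5+\lambda+\log\frac L{1-r}\big)$. Then $\Omega$ can be partitioned into at most $\exp(11nu^2/\lambda)$ classes such that $\|\sq\xi(\omega)-\sq\xi(\tilde\omega)\|_{\mu^2}\leq e^{-u}$ whenever $\omega$ and $\tilde\omega$ are in the same class.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At lag $j$, partition $E$ into sets of diameter at most $\delta\theta^{-j}$. One set suffices if $\delta\theta^{-j}\geq2$. Otherwise, the volumetric bound shows that $(1+4\theta^j/\delta)^\nu\leq(6\theta^j/\delta)^\nu$ sets suffice. Multiply these counts and use $\sum_{j\geq0}\max\{a-jb,0\}\leq(a+b)^2/(2b)$, with $a=\log(6/\delta)$ and $b=\log(1/\theta)$.

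(ii) Put $\beta=(1-\mu)^{-1}\leq3/(1-r)$. Let tildes mark the objects attached to $\tilde\omega$, and suppose that
\begin{equation}\label{eq:close}
\max\big\{\|\sq z-\sq{\tilde z}\|_\mu,\ \|\sq z'-\sq{\tilde z}'\|_\mu,\ \|\sq v-\sq{\tilde v}\|_{\mu^2}\big\}\leq\delta.
\end{equation}
By \eqref{eq:voc}, $\|\sq x-\sq{\tilde x}\|_\mu\leq\beta L^2\delta$ and $\|\sq{\tilde\xi}\|_\mu\leq\beta L^2$. The difference $\sq w=\sq\xi-\sq{\tilde\xi}$ solves $w_t=p(z_t')w_{t-1}+f_t$, where
\[
f_t=\big(p(z_t')-p(\tilde z_t')\big)\tilde\xi_{t-1}+(B_t-\tilde B_t)v_t+\tilde B_t(v_t-\tilde v_t).
\]
Estimating the three terms with \eqref{eq:R2} and \eqref{eq:B}, we obtain
\[
\|\sq f\|_{\mu^2}\leq\frac{\beta L^3\delta}{\mu}+L\left(\frac{\beta L^2}{\mu}+1\right)\delta+L\delta\leq\frac{4\beta L^3\delta}{\mu}.
\]
Hence \eqref{eq:voc} gives $\|\sq\xi-\sq{\tilde\xi}\|_{\mu^2}\leq M\delta$, with $M=4\beta^2L^4/\mu$.

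The left side of \eqref{eq:close} is the $\mu$-distance between sequences with entries $(z_{-j},z_{-j}',\mu^jv_{-j})$. These entries lie in a ball of radius one in $\R^{3n}$, normed by the maximum of the three norms. Apply (i) with $\theta=\mu$ and $\delta=e^{-u}/M$. Since
\[
\log(6M/\mu)\leq\log216+4\log\frac L{1-r}+\frac{2\lambda}3\leq\frac u2,
\]
the logarithm of the number of classes is at most $\frac{9n}{2\lambda}(3u/2)^2\leq11nu^2/\lambda$.
\end{proof}

The second lemma combines chaining, as in Ref.~\cite{PDG}, with a small-ball estimate. We give $(\R^N)^k$ the norm $\max_i\|\zeta_i\|$. For $S\subset(\R^N)^k$, let $\mathcal N_S(u)$ be the least number of sets of diameter at most $e^{-u}$ that cover $S$.

\begin{lemma}\label{lm:gauss}
Let $k\geq1$, $u\geq8k$, and $0<\eta\leq1$. Suppose that in every tuple $(\zeta_1,\dots,\zeta_k)\in S$, each $\zeta_i$ is at distance at least $\eta$ from the span of its predecessors. Suppose also that $\log\mathcal N_S(u')\leq mu'^2/8$ for all $u'\geq u$. If $G$ is Gaussian, then, outside an event of probability at most
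\begin{equation}\label{eq:gauss}
2\,\mathcal N_S(u)\left(5ue^{-u}/\eta\right)^{km},
\end{equation}
every tuple in $S$ satisfies $\max_i\|G\zeta_i\|>e^{-u}$.
\end{lemma}

\begin{proof}
We may assume that $S$ is nonempty. For a unit vector $b$ and any $y\in\R^m$,
\begin{equation}\label{eq:tails}
\PP(\|Gb\|>R)\leq2^{m/2}e^{-mR^2/4},\qquad \PP(\|Gb-y\|\leq\tau)\leq(\sqrt e\,\tau)^m.
\end{equation}
The first bound follows from $\mathbb E\,e^{m\|Gb\|^2/4}=2^{m/2}$. The second holds because the density of $Gb$ is at most $(m/2\pi)^{m/2}$ and the unit ball has volume at most $(2\pi e/m)^{m/2}$.

For $l\geq0$, choose an $e^{-u-l}$-net $S_l\subset S$ with at most $\mathcal N_S(u+l)$ elements. Link each point of $S_{l+1}$ to a point of $S_l$ within distance $e^{-u-l}$. Let $\mathcal A$ be the event that, for some $l$, the matrix $G$ stretches a component of the difference of such a linked pair by a factor greater than $u+l+1$. Since $(u+l+1)^2\geq8ku+16k(l+1)$,
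\[
\PP(\mathcal A)\leq\sum_{l\geq0}k\,2^{m/2}e^{-m(u+l+1)^2/8}\leq\frac{k\,2^{m/2}}{e^{2km}-1}\,e^{-kmu}\leq e^{-kmu}.
\]
Outside $\mathcal A$, following the links shows that every $\zeta\in\bigcup_lS_l$ has some $\zeta^0\in S_0$ with
\[
\max_i\|G(\zeta_i-\zeta_i^0)\|\leq\sum_{l\geq0}(u+l+1)e^{-u-l}\leq2ue^{-u}.
\]
The same is true for every $\zeta\in S$, because $\bigcup_lS_l$ is dense in $S$ and $S_0$ is finite. Thus, if the conclusion fails outside $\mathcal A$, some $\zeta^0\in S_0$ has $\max_i\|G\zeta_i^0\|\leq3ue^{-u}$.

Fix $\zeta^0$ and let $b_1,\dots,b_k$ be its Gram--Schmidt orthonormalization. The vectors $Gb_i$ are independent, and $G\zeta_i^0$ is a combination of $Gb_1,\dots,Gb_i$ whose last coefficient is at least $\eta$. Successive conditioning and \eqref{eq:tails} bound the probability for this tuple by $(3\sqrt e\,ue^{-u}/\eta)^{km}$. Since $3\sqrt e<5$, summing over $S_0$ and adding $\PP(\mathcal A)$ gives \eqref{eq:gauss}.
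\end{proof}

We can now state the main result. By Proposition \ref{prop:crit}, it applies with some $s>0$ under the rank condition alone, and with $s=1$, that is, to all pairs of input sequences, when $U_F$ is also injective.

\begin{theorem}\label{th:main}
Let $F$ be an $(r,L)$-regular SAS of any dimension $N$. Suppose that $\sep(s)\geq\alpha$ for some $s,\alpha\in(0,1]$, and put $K=L/(\alpha(1-r))$. Let $G$ be a Gaussian $m\times N$ matrix.
\begin{enumerate}[(i)]
\item If $u\geq8(5+\lambda+\log K)$ and $m\geq50nu/\lambda$, then, with probability at least $1-e^{-mu/2}$,
\begin{equation}\label{eq:main}
\|\sq z-\sq z'\|_\mu\leq e^u\,\|U_F^G(\sq z)-U_F^G(\sq z')\|_\mu
\end{equation}
for all $\sq z,\sq z'\in(D_n)^{\Zm}$ with $\|\sq z-\sq z'\|_\infty\leq s$.
\item Suppose that $s=1$. For every $\kappa\in(0,1/2)$ there is $m_0$, depending only on $n,r,L,\kappa$, such that
\begin{equation}\label{eq:sharp}
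\PP\big(U_F^G\text{ is not injective}\big)\leq\alpha^{-m}\,r^{\kappa m^2/n}\qquad\text{for all }m\geq m_0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\eta=\alpha\mu/(4L)$.

(i) Let $S=\{\xi_0(\omega)\mid\omega\in\Omega,\ \|\xi_0(\omega)\|\geq\eta\}$. By Lemma \ref{lm:cover}(ii), $\log\mathcal N_S(u')\leq11nu'^2/\lambda$ for $u'\geq u$. This is at most $mu'^2/8$, and at $u'=u$ it is at most $mu/4$. Moreover, since $u\geq40$,
\[
\log(10u/\eta)\leq\log(40u)+\lambda+\log K\leq u/8+5+\lambda+\log K\leq u/4.
\]
Lemma \ref{lm:gauss} with $k=1$ shows that $\|G\xi\|>e^{-u}$ on $S$, outside an event of probability at most $e^{mu/4}(10ue^{-u}/\eta)^m\leq e^{-mu/2}$.

Fix a matrix $G$ with this property. Take two sequences with $\|\sq z-\sq z'\|_\infty\leq s$ and $a:=\|\sq z-\sq z'\|_\mu>0$, and choose $j$ with $\mu^j|z_{-j}-z_{-j}'|\geq a/2$. By \eqref{eq:low}, there is $i\in\{j,j+1\}$ with $\mu^i\|\Delta_{-i}\|\geq\eta a$. The triple $\omega$ with entries
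\begin{equation}\label{eq:shift}
\big(z_{t-i},\ z_{t-i}',\ \mu^i(z_{t-i}-z_{t-i}')/a\big),\qquad t\in\Zm,
\end{equation}
belongs to $\Omega$, and \eqref{eq:diff} gives $\xi_t(\omega)=\mu^i\Delta_{t-i}/a$. Hence $\xi_0(\omega)\in S$ and $\mu^i\|G\Delta_{-i}\|>e^{-u}a$. This proves \eqref{eq:main}.

(ii) The idea is the following. If two inputs have the same outputs, then $G$ annihilates their state differences at all times. Either these differences contain many independent directions, which is very unlikely, or they lie close to a subspace of bounded dimension. In the second case they are nearly determined by one of the two input sequences and a bounded number of further parameters.

Choose $\theta\in(r,\mu^2]$ with $\lambda':=\log(1/\theta)>2\kappa\lambda$, and set
\[
u=\lambda'm/n,\qquad k=50.
\]
Below, $C$ and $C_1$ denote constants that depend only on $n,r,L,\theta$, and $m$ is large in terms of the same quantities. Since $mu/2=\lambda'm^2/(2n)$, it suffices to bound the probability in \eqref{eq:sharp} by
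\begin{equation}\label{eq:goal}
\alpha^{-m}\exp(-mu/2+Cm\log m).
\end{equation}
If $\eta<e^{-u}$, then $\alpha^{-m}\geq(\mu/4L)^me^{mu}$ and this bound is trivial. We therefore assume $\eta\geq e^{-u}$.

\emph{Step 1: selection of times.} Let $\Omega_1$ consist of the $\omega\in\Omega$ with $\|\sq v\|_\infty\leq1$ and $\|\xi_0(\omega)\|\geq\eta$. If $U_F^G$ is not injective, the construction \eqref{eq:shift}, with the weight $1$ in place of $\mu$, produces $\omega\in\Omega_1$ such that $G\xi_t(\omega)=0$ for all $t$.

For any $\omega\in\Omega_1$, put $\zeta_j=\theta^j\xi_{-j}(\omega)$ for $j\geq0$. By \eqref{eq:voc}, $\|\zeta_j\|\leq C\theta^j$. We select indices as in column pivoting \cite{BG}. Given $j_1,\dots,j_{i-1}$, let $d_i$ be the largest distance of any $\zeta_j$ from the span of $\zeta_{j_1},\dots,\zeta_{j_{i-1}}$. If $d_i\geq e^{-u}$ and $i\leq k$, let $j_i$ be the first index that attains it. Otherwise stop. Let $h(\omega)$ be the number of selected indices. Then $1\leq h(\omega)\leq k$, all selected indices are at most $Cu$, and $\|\zeta_{j_1}\|\geq\|\zeta_0\|\geq\eta$. Define the deterministic sets
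\[
S'=\{(\zeta_{j_1},\dots,\zeta_{j_k})\mid\omega\in\Omega_1,\ h(\omega)=k\},\qquad
S''=\{\zeta_{j_1}\mid\omega\in\Omega_1,\ h(\omega)<k\}.
\]
If $U_F^G$ is not injective, then $G$ annihilates an element of $S'$ or of $S''$. Since $\theta\leq\mu^2$, Lemma \ref{lm:cover}(ii) shows that both sets satisfy
\begin{equation}\label{eq:crude}
\log\mathcal N(u')\leq k\log(Cu)+11nu'^2/\lambda\leq12nu'^2/\lambda\leq mu'^2/8\qquad\text{for }u'\geq u/2.
\end{equation}

\emph{Step 2: many directions.} Apply Lemma \ref{lm:gauss} to $S'$, with $2u$ in place of $u$ and $e^{-u}$ in place of $\eta$. As $nu/\lambda\leq m$, the probability that $G$ annihilates a tuple in $S'$ is at most
\begin{equation}\label{eq:many}
2e^{48mu}\big(10ue^{-u}\big)^{50m}\leq e^{-mu}.
\end{equation}

\emph{Step 3: few directions.} Let $h=h(\omega)<k$. Every $\zeta_j$ is within $e^{-u}$ of its orthogonal projection $\sum_{i\leq h}c_i\zeta_{j_i}$ onto the span of the selected vectors. If $b_1,\dots,b_h$ is their Gram--Schmidt orthonormalization, the selection rule gives $|\langle\zeta_j,b_i\rangle|\leq d_i=\langle\zeta_{j_i},b_i\rangle$ for all $j$. Taking inner products with $b_i$ yields $|c_i|\leq1+\sum_{l>i}|c_l|$. It follows that $\sum_i|c_i|\leq2^k$.

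Fix the least integer $\ell$ with $L(r/\theta)^\ell\leq2^{-k-1}$. Iterating \eqref{eq:xi} $\ell$ times gives, for $i\leq h$,
\begin{equation}\label{eq:closed}
\zeta_{j_i}=f_i+P_i\zeta_{j_i+\ell}=f_i+P_i\Big(\sum_{l\leq h}c_{il}\zeta_{j_l}+\varrho_i\Big).
\end{equation}
Here $\sum_l|c_{il}|\leq2^k$, $\|\varrho_i\|\leq e^{-u}$, and
\begin{align*}
P_i&=\theta^{-\ell}p(z'_{-j_i})\cdots p(z'_{-j_i-\ell+1}),\qquad\|P_i\|\leq2^{-k-1},\\
f_i&=\theta^{j_i}\sum_{l=0}^{\ell-1}p(z'_{-j_i})\cdots p(z'_{-j_i-l+1})\,B_{-j_i-l}\,v_{-j_i-l}.
\end{align*}

Partition $\{\omega\in\Omega_1\mid h(\omega)<k\}$ so that any two elements $\omega,\tilde\omega$ of a class have the following properties:
\begin{enumerate}[(a)]
\item they have the same $h$ and the same indices $j_1,\dots,j_h$;
\item their coefficients $c_{il}$ differ by at most $e^{-u}$, and so do their entries $(z_t,z_t',v_t)$ in the windows $-j_i-\ell<t\leq-j_i$;
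\item $\|\sq z-\sq{\tilde z}\|_\theta\leq e^{-u}$.
\end{enumerate}
There are at most $k(Cu)^k$ choices in (a), and (b) involves at most $k^2+3nk\ell$ bounded real parameters. Using Lemma \ref{lm:cover}(i) for (c), the number of classes can be taken to be at most
\[
\exp\big(nu^2/(2\lambda')+Cu\big)=\exp(mu/2+Cu).
\]

Within a class, \eqref{eq:voc} gives $\|\sq x-\sq{\tilde x}\|_\theta\leq Ce^{-u}$. The states that enter $f_i$ are the $x_{-j}$ with $j_i<j\leq j_i+\ell$, and for these $\theta^{j_i}\|x_{-j}-\tilde x_{-j}\|\leq Ce^{-u}$. By (b), \eqref{eq:R2}, and \eqref{eq:B}, both $\|f_i-\tilde f_i\|$ and $\|P_i-\tilde P_i\|$ are therefore at most $Ce^{-u}$. Subtracting the two versions of \eqref{eq:closed} and using $\|\tilde\zeta_j\|\leq C$, we find
\[
\max_i\|\zeta_{j_i}-\tilde\zeta_{j_i}\|\leq\tfrac12\max_i\|\zeta_{j_i}-\tilde\zeta_{j_i}\|+Ce^{-u}.
\]
Thus $\log\mathcal N_{S''}(u-C_1)\leq mu/2+Cu$ for some $C_1\geq0$. By \eqref{eq:crude}, Lemma \ref{lm:gauss} applies to the single vectors in $S''$ at the scale $u-C_1$. The probability that $G$ annihilates one of them is at most
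\[
2e^{mu/2+Cu}\big(5ue^{-u+C_1}/\eta\big)^m\leq\alpha^{-m}\exp(-mu/2+Cm\log m).
\]
Adding \eqref{eq:many} proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
Under \eqref{eq:count}, the choice $u=\lambda m/(50n)$ in part (i) gives a failure probability of at most $r^{m^2/(100n)}$. Because \eqref{eq:main} uses a weighted norm, the inverse of the measured filter has fading memory. The separation hypothesis is also necessary: if \eqref{eq:main} holds for any matrix $G$, the sequences in the proof of Proposition \ref{prop:crit}(i) give $\sep(s)\geq e^{-u}/\|G\|$.
\end{remark}

\subsection{Optimality of the bounds}

The following lower bounds hold within the family of reset-rate reservoirs of Ref.~\cite{CNY},
\begin{equation}\label{eq:resetrate}
T(\rho,z)=r\,\mathcal J(\rho,z)+(1-r)\sigma,
\end{equation}
where $\mathcal J(\cdot,z)$ is a channel and $\sigma$ is a density matrix.

\begin{theorem}\label{th:lower}
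Let $0<r<1$ and $D_n=[0,1]^n$ with the maximum norm.
\begin{enumerate}[(i)]
\item For every $m\geq2$ there is an $(r,80)$-regular system \eqref{eq:resetrate} with $\sep(1)\geq r(1-r)/(6n)$ such that, for a Gaussian matrix $G$ with $m$ rows,
\[
\PP\big(U_F^G\text{ is not injective}\big)\geq r^{m^2/(2n)}e^{-Cm\log m}.
\]
The constant $C$ depends only on $n$ and $r$.
\item For every $\ell\geq1$ there is an $(r,80)$-regular system \eqref{eq:resetrate} with
\[
\sep(1)\geq\frac{(1-r)\,r^{\ell+1}}{24n^2\ell(\ell+1)}
\]
for which no family of at most $n\ell$ observables has an injective measured filter.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a reservoir in which the previous $\ell$ inputs steer the direction that separates two particular values of the present input.

\emph{Construction.} Fix $\ell\geq1$, $\chi\in\{0,1\}$, and $0<\tau\leq1/4$, and put $\gamma_j=(j+1)^{-2}$. Consider vectors $w$ made of a scalar $w^{(0)}$, two arrays $w^{(1)},w^{(2)}\in\R^{\ell\times n}$, and $n$ blocks $w^{(3)}_a\in\R^{1+n\ell}$. For $z=(z_1,\dots,z_n)$, define a matrix $A(z)$ by $(A(z)w)^{(0)}=0$ and
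\begin{gather*}
(A(z)w)^{(i)}_{1,a}=\frac{\sin^i(2\pi z_a)}{4n}\,w^{(0)},\qquad
(A(z)w)^{(i)}_{j+1,a}=(1-\gamma_j)\,w^{(i)}_{j,a},\\
(A(z)w)^{(3)}_a=\frac{z_a}{n}\,g(w),\qquad
g(w):=\Big(\tau w^{(0)}-\chi\sum_{j,b}\gamma_jw^{(2)}_{j,b},\ \big(\gamma_jw^{(1)}_{j,b}\big)_{j,b}\Big),
\end{gather*}
where $i=1,2$ and $j<\ell$ in the first line.

Let $\bar A$ be the entrywise maximum of $|A(z)|$ over $D_n$. Its nonzero column sums are $1/2+\tau$ or at most $(1-\gamma_j)+\gamma_j=1$. Its row sums are at most one, since $\tau+\sum_j\gamma_j<1$. The vectors $\delta$ and $\delta'$ of row and column deficits have the same positive sum. Hence $W=\bar A+\delta\delta'^{\top}/\sum_i\delta_i$ is doubly stochastic, and so is
\[
Q(z)=\frac12\begin{pmatrix}W+A(z)&W-A(z)\\W-A(z)&W+A(z)\end{pmatrix}.
\]
Let $\mathcal J(\cdot,z)$ be the channel that discards the off-diagonal entries of $\rho$ and applies $Q(z)$ to its diagonal. Let $\sigma$ be the projector onto the coordinate $w^{(0)}$ in the first of the two copies.

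\emph{Regularity.} Doubly stochastic matrices have Euclidean norm one, so $\|p(z)\|\leq r$ and $\|\bar A\|\leq\|W\|=1$. Each entry of $A(z)$ depends on at most one coordinate of $z$. Its first and second derivatives are bounded by $2\pi$ and $8\pi^2$ times the corresponding entry of $\bar A$. The derivatives of $Q$ and $A$ have the same norms, and the diagonal of a density matrix has norm at most one. Therefore \eqref{eq:R2} holds with $L=80>8\pi^2$.

\emph{Reachable states.} These are diagonal, with diagonal $(\pi^+,\pi^-)$. The sum $\pi^++\pi^-$ follows an input-independent contraction, so it is the same for all reachable states. The difference $w=\pi^+-\pi^-$ follows $w_t=rA(z_t)w_{t-1}+(1-r)\iota$, where $\iota$ is the unit vector of the coordinate $w^{(0)}$. The distance between two reachable states is $\|w-w'\|/\sqrt2$.

We have $w^{(0)}=1-r$ and $\prod_{l=1}^{j-1}(1-\gamma_l)=(j+1)/(2j)$. It follows that $g(w_t)=(1-r)\Phi(y)$, where
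\[
\Phi(y)=\Big(\tau-\chi\sum_{j,a}c_jy_{j,a}^2,\ (c_jy_{j,a})_{j,a}\Big),\qquad c_j=\frac{r^j}{8nj(j+1)},
\]
and $y_{j,a}=\sin\big(2\pi(z_{t-j+1})_a\big)$. Every $y\in[-1,1]^{n\ell}$ occurs. Looking only at the blocks $w^{(3)}_a$, we get
\begin{equation}\label{eq:sepPhi}
\sep(1)\geq\frac{r(1-r)}{\sqrt2\,n}\,\min_y\|\Phi(y)\|.
\end{equation}
From a given reachable state, the inputs $0$ and $(1,0,\dots,0)$ lead to states that differ only in the block $w^{(3)}_1$, by a multiple of $\Phi(y)$. Let $G'$ be the restriction of $G$ to the corresponding subspace of Bloch vectors, identified isometrically with $\R^{1+n\ell}$. Then $U_F^G$ is not injective whenever $G'\Phi(y)=0$ for some $y\in[-1,1]^{n\ell}$.

(i) Take $\chi=0$, $\tau=1/4$, and $\ell=\lceil m/n\rceil$. The separation bound follows from \eqref{eq:sepPhi}. Order the pairs $(j,a)$ by increasing $j$, keep the first $m$, and set the other coordinates of $y$ to zero. The resulting $m\times(m+1)$ submatrix of $G'$ is Gaussian, so its kernel is a uniformly distributed line. This line is almost surely spanned by a vector $(1,h)$, where $h\in\R^m$ has the Cauchy density
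\[
\Gamma\big(\tfrac{m+1}2\big)\,\big[\pi(1+\|h\|^2)\big]^{-(m+1)/2}.
\]
The line meets the range of $\Phi$ if $|h_i|\leq4c_{\lceil i/n\rceil}$ for all $i$. On this box $\|h\|\leq1$, so the density is at least $e^{-Cm}$. The volume of the box is
\[
\prod_{i=1}^m8c_{\lceil i/n\rceil}\geq r^{m^2/(2n)+2m}\,\big(nm(m+1)\big)^{-m},
\]
which proves the claim.

(ii) Take $\chi=1$ and $\tau=c_\ell$. If $\sum c_jy_{j,a}^2\leq\tau/2$, the first coordinate of $\Phi(y)$ is at least $\tau/2$. Otherwise $\sum c_j^2y_{j,a}^2\geq\tau^2/2$. In both cases $\|\Phi(y)\|\geq\tau/2$, and \eqref{eq:sepPhi} gives the separation bound.

If $G$ has at most $n\ell$ rows, the kernel of $G'$ contains a nonzero vector $(h_0,h)$ with $h_0\geq0$. If $h=0$, it is proportional to $\Phi(0)$. Otherwise, let $\varsigma$ be the positive root of
\[
\tau-\varsigma^2\sum_{j,a}h_{j,a}^2/c_j=\varsigma h_0,
\]
and set $y_{j,a}=\varsigma h_{j,a}/c_j$. Then $\Phi(y)=\varsigma(h_0,h)$. Moreover, $\sum c_jy_{j,a}^2\leq\tau=\min_jc_j$, so $y\in[-1,1]^{n\ell}$. Hence $U_F^G$ is not injective.
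\end{proof}

The matrix $A(z)$ never reads the blocks $w^{(3)}_a$. The inputs that are confused in this proof therefore cannot be told apart by waiting for later outputs either.

\begin{corollary}\label{cor:sharp}
Fix $n$, $r$, and $L\geq80$. Let $\mathcal F(\alpha)$ be the class of $(r,L)$-regular QRC systems of all dimensions, with input space $[0,1]^n$ and $\sep(1)\geq\alpha$.
\begin{enumerate}[(i)]
\item If $0<\alpha\leq r(1-r)/(6n)$, then, for Gaussian observables,
\[
\lim_{m\to\infty}\frac1{m^2}\log\sup_{F\in\mathcal F(\alpha)}\PP\big(U_F^G\text{ is not injective}\big)=-\frac{\log(1/r)}{2n}.
\]
\item Let $m_*(\alpha)$ be the least $m$ such that every system in $\mathcal F(\alpha)$ admits $m$ observables with an injective measured filter. As $\alpha\to0$,
\[
(1-o(1))\,\frac{n\log(1/\alpha)}{\log(1/r)}\leq m_*(\alpha)\leq(2+o(1))\,\frac{n\log(1/\alpha)}{\log(1/r)}.
\]
\end{enumerate}
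\end{corollary}

\begin{proof}
For (i), combine Theorem \ref{th:lower}(i) with \eqref{eq:sharp} and let $\kappa\to1/2$. For the upper bound in (ii), the right side of \eqref{eq:sharp} is less than one when $m>n\log(1/\alpha)/(\kappa\lambda)$, and $m_0$ does not depend on $\alpha$. For the lower bound, take the largest $\ell$ for which the separation bound in Theorem \ref{th:lower}(ii) is at least $\alpha$. It satisfies $\ell=(1+o(1))\log(1/\alpha)/\lambda$, and $m_*(\alpha)>n\ell$.
\end{proof}

\subsection{Contracted-encoding quantum channels}

The separation, like the rank condition, is defined through the reachable set. We now bound it without knowing that set, for a family of contracted-encoding channels in the sense of Ref.~\cite{MO}. Let $D_1=[0,1]$ and
\begin{equation}\label{eq:ce}
T(\rho,z)=(1-\epsilon)\,\Lambda\big(e^{-izH}\rho\,e^{izH}\big)+\epsilon\ket\psi\!\bra\psi,\qquad0<\epsilon<1.
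\end{equation}
Here $\Lambda$ is a channel that describes the internal dynamics and $\psi$ is a unit vector. The Hamiltonian $H$ has distinct eigenvalues $E_1<\dots<E_k$, with $k\geq2$ and $E_k-E_1<2\pi$, and spectral projectors $\Pi_1,\dots,\Pi_k$. The system is smooth and contracts trace distances by $1-\epsilon$, so it is $(1-\epsilon,L)$-regular for some $L$. Define
\begin{equation}
\epsilon_*=\Big(\sum_{i=1}^k\|\Pi_i\psi\|\Big)^{-2},\qquad c_H=\min_{i\neq j}\,2\left|\sin\frac{E_i-E_j}2\right|>0,
\end{equation}
and let $b_\Lambda$ be the smallest singular value of $\Lambda$ on traceless Hermitian operators. Thus $b_\Lambda>0$ exactly when $\Lambda$ is invertible as a linear map.

The quantity $1/\epsilon_*-1$ is the robustness of asymmetry of $\psi$ with respect to $H$. The witness $\phi$ and the state $\rho_0$ in the next proof are those that compute the robustness of coherence of a pure state; see Ref.~\cite{Piani}.

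\begin{theorem}\label{th:reset}
Consider the system \eqref{eq:ce}.
\begin{enumerate}[(i)]
\item If $\epsilon>\epsilon_*$, then for every channel $\Lambda$,
\[
\sep(1)\geq\frac{(1-\epsilon)\,b_\Lambda c_H}{k}\left(\frac{\epsilon}{\epsilon_*}-1\right).
\]
In particular, for every invertible $\Lambda$ the filter is globally injective and Theorem \ref{th:main} applies with $s=1$.
\item If $\epsilon<\epsilon_*$, there is an invertible channel $\Lambda$ for which the filter is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Pi_i\psi=a_i\phi_i$, with $a_i\geq0$ and $\phi_i$ a unit vector in the range of $\Pi_i$.

(i) Put $\phi=\sum_i\phi_i$. Every reachable state satisfies $\rho\geq\epsilon\ket\psi\!\bra\psi$, so $\bra\phi\rho\ket\phi\geq\epsilon/\epsilon_*$. Its block-diagonal part $\bar\rho=\sum_i\Pi_i\rho\Pi_i$ satisfies $\bra\phi\bar\rho\ket\phi=\sum_i\bra{\phi_i}\rho\ket{\phi_i}\leq1$. Since $\|\phi\|^2=k$,
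\[
\|\rho-\bar\rho\|_{\rm HS}\geq(\epsilon/\epsilon_*-1)/k.
\]
In the difference of the encodings of $z$ and $z'$, the block $\Pi_i\rho\Pi_j$ is multiplied by a number of modulus $2|\sin((z-z')(E_i-E_j)/2)|$. By concavity of the sine on $[0,\pi]$, this is at least $c_H|z-z'|$ when $i\neq j$. The blocks are orthogonal, so the difference has norm at least $c_H|z-z'|\,\|\rho-\bar\rho\|_{\rm HS}$. It is traceless and Hermitian, and applying $(1-\epsilon)\Lambda$ gives the bound.

(ii) The state $\rho_0=\sum_ia_i\ket{\phi_i}\!\bra{\phi_i}/\sum_ia_i$ commutes with $H$. By the Cauchy--Schwarz inequality, $|\langle f,\psi\rangle|^2\leq(\sum_ia_i)^2\bra f\rho_0\ket f$ for every vector $f$, that is, $\rho_0\geq\epsilon_*\ket\psi\!\bra\psi$. Define
\[
\rho_*=\frac\epsilon{\epsilon_*}\rho_0+\left(1-\frac\epsilon{\epsilon_*}\right)\frac Id,\qquad
\rho_1=\frac{\rho_*-\epsilon\ket\psi\!\bra\psi}{1-\epsilon}.
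\]
Then $\rho_*$ commutes with $H$ and $\rho_1$ is a positive definite state. Choose $c\in(0,1)$ with $\rho_1\geq c\rho_*$. The map $\Lambda(X)=cX+\tr(X)(\rho_1-c\rho_*)$ is a channel with $b_\Lambda=c$ and $\Lambda(\rho_*)=\rho_1$. Hence $T(\rho_*,z)=\rho_*$ for all $z$, and the unique solution for every input is the constant sequence $\rho_*$.
\end{proof}

\begin{example}
For the qubit \eqref{eq:qubit} with $0<g<2\pi$, Ref.~\cite{MO} obtained only local injectivity. Here $H=g\sigma^y/2$ and $\epsilon_*=1/2$, so the filter is globally injective when $\epsilon>1/2$.

For $\pi\leq g<2\pi$ this condition is also necessary. Inputs in $\{0,\pi/g\}$ reach the states $\epsilon\big(1+\sum_{j\geq1}\pm r^j\big)x^\circ$, with $r=1-\epsilon$ and arbitrary signs. If $r\geq1/2$, the signed sums fill the interval $[-r/(1-r),r/(1-r)]$, which contains $-1$. Then $0\in V_R$, and $F_0$ is constant. By Proposition \ref{prop:crit}(i), the filter is not injective.
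\end{example}

\begin{example}
Take $N_q$ qubits, $H=\frac\pi{2N_q}\sum_i\sigma_i^y$, and $\psi=\ket{0\cdots0}$, and let $\Lambda$ be any unitary channel. Then $k=N_q+1$, $c_H\geq2/N_q$, $b_\Lambda=1$, and the system is $(1-\epsilon,\pi^2)$-regular. The weights $a_i^2$ form a symmetric binomial distribution. Since $1=\sum_ia_i^2\leq(\max_ia_i)\sum_ia_i$, we have $\epsilon_*\leq\max_ia_i^2\leq N_q^{-1/2}$. For $2N_q^{-1/2}\leq\epsilon\leq1/2$, Theorem \ref{th:reset} gives
\[
\sep(1)\geq\frac1{N_q(N_q+1)}.
\]
Thus $K=O(N_q^{5/2})$ and $\epsilon\leq\lambda\leq\log2$. By Theorem \ref{th:main}, $O(\epsilon^{-1}\log N_q)$ random observables determine all input sequences with high probability, with an inverse Lipschitz constant polynomial in $N_q$. A criterion based on the state filter uses $4^{N_q}-1$ observables for the same reservoir.
\end{example}

\section{Discussion}\label{sec:disc}

Faithful representation of inputs does not require observing the whole reservoir. When the state filter is stably invertible, the number of observables that preserves this property is controlled by the number of input features, the memory time $1/\log(1/r)$, and the logarithm of the condition number. The dimension enters only through these quantities. Even when $K$ grows polynomially with the Hilbert space dimension, the count at fixed $n$ and $r$ is linear in the number of qubits. Theorem \ref{th:lower} shows that this dimension-free guarantee cannot hold with probability one, and Corollary \ref{cor:sharp} gives the exact rate at which the worst-case failure probability vanishes. For reservoirs of the form \eqref{eq:ce}, the hypothesis can be checked from the spectral weights of the reset state.

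Our bounds count expectation values and not measurement shots. Gaussian observables are nonlocal and their norms grow with the dimension, so the results do not by themselves give an efficient measurement protocol. It would be useful to know for which reservoirs local observables achieve a similar count. We have not optimized the numerical constants in \eqref{eq:count}, and the factor of two in Corollary \ref{cor:sharp}(ii) remains open.

\end{document}
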